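# Exact Regret and the Limits of the N-Fold Speed-Up in Distributed Multi-Armed Bandits with Heterogeneous Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper considers $N$ agents on a connected graph who observe the same $M$ arms through different reward distributions. The value of an arm is the average of its $N$ local means. The distributions belong to a known model, which may be nonparametric or heavy-tailed but must satisfy a closedness condition. The optimal coefficient of $\log T$ in the regret is determined for instances with a unique best arm and a mild regularity property. It is attained by a distributed algorithm that knows neither $N$, the graph, nor $T$. The coefficient shows that tolerating heterogeneity can destroy the $N$-fold speed-up from cooperation, even when the agents are in fact identical. For rewards in $[0,1]$, the speed-up on such instances is exactly $N$. With unrestricted local means, it is of order $N^\beta$ under a stretched-exponential tail bound of exponent $\beta<1$. It is of order only $\log N$ under a known variance bound, or for Gaussian rewards of unknown variance. The exact trade-off between speed-up and robustness is derived, together with a finite-time bound for agents that know a variance bound, $N$, and the diameter.**

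## I. Introduction

In a stochastic multi-armed bandit, the regret of a uniformly good policy grows at least logarithmically. Its coefficient is set by the information needed to rule out each inferior arm [2], [3]. The optimal coefficient has been attained for bounded rewards [4], Gaussian rewards of unknown variance [5], and several moment classes [6], [7]. When $N$ agents know that they face identical distributions, they can divide the exploration and reduce the regret per agent by a factor of order $N$ [8]–[10].

This paper starts from the work of Zhu, Sandhu and Liu [1]. Their Dist-UCB algorithm aims at this $N$-fold speed-up for homogeneous rewards. They also formulate a heterogeneous setting, in which every agent's observations are biased and only the network average is correct. Their simulations suggest that one algorithm can serve both settings. They leave open the analysis of the heterogeneous setting and the removal of $N$ from the algorithm.

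Later work obtained logarithmic regret in the heterogeneous setting [11], [12], and the order $(\log T)/N$ for bounded rewards [13]. The work of [14] gives a lower bound for Gaussian rewards of known variance, and [15] gives upper bounds under heavy tails. For homogeneous rewards, [16] removes global information and obtains a gain proportional to neighborhood size.

We ask when a network can tolerate heterogeneity and still learn $N$ times faster than one agent. The answer depends on the cost $K(d)$, in Kullback–Leibler divergence, of raising one local mean by $d$. An arm with gap $\Delta$ becomes optimal if all $N$ local means rise by $\Delta$, at cost $NK(\Delta)$. It also becomes optimal if a single local mean rises by $N\Delta$, at cost $K(N\Delta)$. Only that agent's samples can exclude the second possibility. If $K$ grows sublinearly, this possibility governs the regret of a large network.

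Theorem 1 determines the optimal regret for every closed model and attains it without global information. Theorems 2 and 3 show that the full speed-up survives for all $N$ exactly when $K$ touches its convex envelope at $\Delta$, and they compute what remains under weaker tail assumptions. Theorem 4 gives the robustness that must be surrendered to recover a larger speed-up. Theorem 5 is a finite-time counterpart under a variance bound. To our knowledge, neither attainability in this generality nor the sublinear speed-up laws were known. Section V-C also shows that the finite-time bounds stated in [1] are false. No result of [1] is used.

Several ingredients are borrowed. The lower bound has the form introduced by Graves and Lai [17]. The pattern of estimating, testing and recovering appears in [18], [19]. Our test rests on an inequality of Csiszár [20], which lets us avoid assuming smooth likelihoods or a unique optimal allocation. The dominance of one agent parallels the single-big-jump principle for heavy-tailed sums [21].

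## II. Problem Formulation

The agents $[N]=\{1,\dots,N\}$ are the vertices of a connected undirected graph $\mathbb G$. They have private randomness but no preassigned labels. In each round, every agent pulls an arm in $[M]$ and exchanges messages of unrestricted size with its neighbors. A pull of arm $k$ by agent $j$ returns an independent draw from $\nu_{j,k}$.

All these laws belong to a known *model* $\mathcal D$ of distributions on $\mathbb R$ with finite mean $m(\cdot)$. An *instance* is an array $\nu\in\mathcal D^{N\times M}$. It is *homogeneous* if $\nu_{j,k}$ does not depend on $j$. As in [1], the value of arm $k$ is
$$\mu_k=\frac1N\sum_{j}m(\nu_{j,k}).$$
For the analysis, let arm 1 be optimal and put $\Delta_k=\mu_1-\mu_k$. If agent $i$ pulls arm $k$ a total of $n_{i,k}(T)$ times in $T$ rounds, its regret is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E[n_{i,k}(T)].$$
Fix $p\in[1,\infty]$ and let $\|R\|_p=(N^{-1}\sum_i|R_i|^p)^{1/p}$. Thus $p=1$ measures the average agent and $p=\infty$ the worst one. An algorithm is *consistent* if $R_i(T)=o(T^a)$ for every $a>0$, every agent and every instance.

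*Definition 1:* The model $\mathcal D$ is *closed* if every sequence in $\mathcal D$ has a subsequence with one of the following properties:

- it converges weakly to some $\lambda\in\mathcal D$, and its means converge to $m(\lambda)$;
- its mass on every bounded interval tends to zero.

In a closed model, $m$ is weakly continuous on $\mathcal D$. For $d\ge0$, define
$$K_{j,k}(d)=\inf\{\mathrm{KL}(\nu_{j,k}\|\lambda):\lambda\in\mathcal D,\ m(\lambda)\ge m(\nu_{j,k})+d\},$$
with $\inf\emptyset=\infty$. This function is nondecreasing and vanishes at zero. In a closed model it is positive for $d>0$, by Pinsker's inequality and the continuity of $m$.

*Definition 2:* Let $m^*=\sup_{\mathcal D}m$. An instance is *regular* if its best arm is unique, $\mu_1<m^*$, and each $K_{j,k}$ is right-continuous on $[0,m^*-m(\nu_{j,k}))$.

Suppose that the best arm is unique. For $k>1$, let $\mathcal C_k$ be the set of $c\in[0,\infty)^N$ such that
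$$\sum_j c_jK_{j,k}(d_j)\ge1 \tag{1}$$
whenever $d_j\ge0$, $\sum_jd_j=N\Delta_k$, and all $K_{j,k}(d_j)$ are finite. Some $d_j$ is always at least $\Delta_k$, so $\mathcal C_k$ is nonempty in a closed model. Set
$$C_p(\nu)=\inf\Big\{\Big\|\sum_{k>1}\Delta_kc_k\Big\|_p:\ c_k\in\mathcal C_k\Big\}.$$

## III. Algorithm

We first fix notation. The Lévy distance $d_L(F,G)$ is the least $r\ge0$ such that
$$F(x-r)-r\le G(x)\le F(x+r)+r\quad\text{for all }x. \tag{2}$$
It metrizes weak convergence. The agents share a sequence that is $d_L$-dense in $\mathcal D$.

The algorithm, called Dist-Rep, runs in epochs $s=1,2,\dots$, with $\eta_s=s^{-1/8}$ and $\ell_s=\lceil\sqrt s\rceil$. The *fit* of a sample is the first member of the dense sequence within $2\eta_s$ of its empirical distribution. If there is none, it is the first member of the sequence.

Each agent keeps an *incumbent* arm. To *flood* messages, the agents forward them for $\ell_s$ rounds while pulling their incumbents. There is one parameter $\alpha\in[0,1]$, which is zero except in Theorem 4. Put $h(\lambda)=1$ for a homogeneous instance $\lambda$, and $h(\lambda)=1-\alpha$ otherwise.

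**Initialization:** Each agent chooses any incumbent.

In epoch $s$, agent $i$ performs the following steps, using new observations in each.

1) **Pilot:** It draws a label uniformly from $\{1,\dots,\lceil e^{s^2}\rceil\}$ and pulls each arm $\ell_s$ times. It floods its label and its fits $\hat\nu_{i,k}$.

2) **Planning:** It treats the fits it holds, ordered by label, as an instance. It computes a best arm, called the *leader*, and the gaps $\hat\Delta_k$. Let $B_{j,k}$ be the set of all distributions within $4\eta_s$ of $\hat\nu_{j,k}$. An integer array $z$ with $\ell_s\le z_{j,k}\le s^3$ is *admissible* if
$$\sum_{j,k}z_{j,k}\inf_{\rho\in B_{j,k}}\mathrm{KL}(\rho\|\lambda_{j,k})\ge h(\lambda)\,s \tag{3}$$
for every instance $\lambda$ in which the leader is not optimal. The agent selects an admissible $z$ minimizing $\|(\sum_k\hat\Delta_kz_{j,k})_j\|_p$. All ties are broken by a fixed rule.

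3) **Replication:** Over $Ms^3$ rounds, it takes $z_{i,k}$ samples of each arm $k$ and otherwise pulls the leader. It raises an alarm if its incumbent differs from the leader, or if the empirical distribution for some arm $k$ lies outside $B_{i,k}$. If no admissible array exists, it pulls the leader throughout and raises an alarm. Alarms are then flooded.

4) **Recovery:** If it raised or heard an alarm, it pulls each arm $s^3$ times and floods the labeled fits. Its incumbent becomes the arm with the largest average fitted mean. Otherwise it pulls its incumbent for the same number of rounds.

5) **Exploitation:** It pulls its incumbent $\lceil e^{s(s-1)/2}\rceil$ times.

The algorithm uses neither $N$, $\mathbb G$ nor $T$. The fits take countably many values, so the planning step is measurable. We make no claim about its computational cost.

The main result is the following.

**Theorem 1:** *Let $\mathcal D$ be closed and $\mathbb G$ connected.*

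*(a) On every regular instance, every consistent algorithm, even a centralized one, satisfies*
$$\liminf_{T\to\infty}\frac{\|R(T)\|_p}{\log T}\ge C_p(\nu).$$

*(b) Dist-Rep with $\alpha=0$ is consistent. On every instance with a unique best arm, it satisfies*
$$\limsup_{T\to\infty}\frac{\|R(T)\|_p}{\log T}\le C_p(\nu).$$

### A. The Speed-Up from Cooperation

On a homogeneous instance, write $K_k$ for $K_{j,k}$ and define
$$I_{N,k}=\inf\Big\{\sum_{j=1}^NK_k(d_j):d_j\ge0,\ \sum_jd_j=N\Delta_k\Big\},\qquad S_{N,k}=\frac{I_{N,k}}{K_k(\Delta_k)}.$$
Let $\underline K_k$ be the largest convex minorant of $K_k$ on $[0,\infty)$.

**Theorem 2:** *Consider a regular homogeneous instance of a closed model, with $K_k(\Delta_k)<\infty$ for all $k$. For every $p$,*
$$C_p(\nu)=\sum_{k>1}\frac1{S_{N,k}}\cdot\frac{\Delta_k}{K_k(\Delta_k)}. \tag{4}$$
*Thus $S_{N,k}\in[1,N]$ is the speed-up over an optimal single agent on arm $k$. With the arm distributions fixed, the following hold.*

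*(i) $S_{N,k}/N\to\underline K_k(\Delta_k)/K_k(\Delta_k)$. Moreover, $S_{N,k}=N$ for all $N$ if and only if $\underline K_k(\Delta_k)=K_k(\Delta_k)$.*

*(ii) The limit in (i) is positive if and only if $\liminf_{d\to\infty}K_k(d)/d>0$.*

*(iii) Suppose that $K_k(d)\sim g(d)$ as $d\to\infty$, where $g$ is increasing and concave, $g(0)=0$, and $g(d)=o(d)$. Then $I_{N,k}\sim g(N\Delta_k)$.*

By (ii), a sublinear speed-up requires a model with no upper bound on the local means. Natural examples constrain the noise and leave the biases free. Fix $\sigma>0$, and let $\psi(x)=1+x^q$ with $q>1$, or $\psi(x)=\exp(x^\beta)$ with $0<\beta<1$. Define
$$\mathcal D_\psi=\Big\{\lambda:\int\psi\big(|x-m(\lambda)|/\sigma\big)\,\lambda(dx)\le2\Big\}.$$

**Theorem 3:** *The model $\mathcal D_\psi$ is closed, and each of its instances with a unique best arm is regular. Fix positive gaps $\Delta_2,\dots,\Delta_M$. As $N\to\infty$, uniformly over all instances with these gaps,*
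$$C_p(\nu)\sim\sum_{k>1}\frac{\Delta_k}{\log\psi(N\Delta_k/\sigma)}.$$

The case $q=2$ is the model of all laws with variance at most $\sigma^2$. Its optimal coefficient is asymptotic to $\sum_k\Delta_k/(2\log N)$, whatever the actual noise distributions are. Under the stretched-exponential bound, the speed-up is of order $N^\beta$.

### B. Trading Robustness for Speed

Call an algorithm *$\alpha$-robust* if its regret is $o(T^a)$ for every $a>0$ on homogeneous instances, and $o(T^a)$ for every $a>\alpha$ on all instances. The case $\alpha=0$ is consistency. The case $\alpha=1$ amounts to assuming homogeneity.

**Theorem 4:** *On any instance as in Theorem 2, every $\alpha$-robust algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\|R(T)\|_p}{\log T}\ge\sum_{k>1}\frac{\Delta_k}{K_k(\Delta_k)}\max\Big\{\frac1N,\frac{1-\alpha}{S_{N,k}}\Big\}.$$
*Dist-Rep with parameter $\alpha$ is $\alpha$-robust and attains this value as a limit on all such instances.*

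Keeping the full speed-up on arm $k$ therefore requires $\alpha\ge1-S_{N,k}/N$. When $S_{N,k}=o(N)$, this exponent approaches that of linear regret.

### C. A Finite-Time Bound

The preceding results let $T$ grow with $N$ fixed. Under a variance bound, a simpler elimination algorithm gives a guarantee for all $N$ and $T$.

**Theorem 5:** *Suppose that all variances are at most $\sigma^2$. Suppose also that the agents know $\sigma$, $N$, $T$ and an integer $D\ge1$ bounding the diameter of $\mathbb G$. The algorithm of Section IV-E guarantees, for every agent,*
$$R_i(T)\le C\sum_{k:\Delta_k>0}\left[\Big(\frac{\sigma^2}{N\Delta_k}+\frac{\Delta_k}{\log(2+N\Delta_k/\sigma)}\Big)\log(3NT^2)+D\Delta_k\right],$$
*where $C$ is universal. If all $\nu_{j,k}$ are Gaussian with variance $\sigma^2$ and the best arm is unique, the coefficient of $\log T$ is within a universal factor of this model's $C_p(\nu)$.*

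## IV. Analysis

### A. Preliminaries

We use three standard facts.

*Property 1 [22]:* The empirical distribution $F_n$ of $n$ independent draws from $\lambda$ satisfies $\mathbb P(d_L(F_n,\lambda)>\eta)\le2e^{-2n\eta^2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, since $d_L$ is at most the uniform distance.

*Property 2 [23]:* The divergence $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence. Also, by data processing, every event $E$ satisfies
$$\mathrm{KL}(\rho\|\lambda)\ge\rho(E)\log\frac1{\lambda(E)}-\log2. \tag{5}$$

*Property 3 [24, Theorem 14.2 and Lemma 15.1]:* For two instances and any event $E$ determined by the first $T$ rounds,
$$\mathbb P_\nu(E)+\mathbb P_\lambda(E^c)\ge\tfrac12\exp\Big(-\sum_{j,k}\mathbf E_\nu[n_{j,k}(T)]\,\mathrm{KL}(\nu_{j,k}\|\lambda_{j,k})\Big).$$

The first lemma is a case of Csiszár's inequality [20].

**Lemma 1:** *For a closed Lévy ball $B$, we have $\mathbb P_\lambda(F_n\in B)\le\exp(-n\inf_{\rho\in B}\mathrm{KL}(\rho\|\lambda))$.*

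*Proof:* Suppose that $E=\{F_n\in B\}$ has positive probability, and let $Q$ be the law of the sample given $E$. By symmetry, its coordinates have a common law $\rho$, with distribution function $\mathbf E[F_n(x)\mid E]$. The inequalities (2) survive this averaging, so $\rho\in B$. Hence
$$-\log\mathbb P_\lambda(E)=\mathrm{KL}(Q\|\lambda^{\otimes n})\ge n\,\mathrm{KL}(\rho\|\lambda).\qquad\blacksquare$$

### B. Proofs of Theorems 1 and 4

Implicit constants in this subsection may depend on $N$, $M$, $\mathcal D$ and $\nu$. We take $s$ large enough that $\ell_s\ge N$, so that flooding reaches everyone. The earlier epochs contribute a constant.

Labels collide with probability at most $N^2e^{-s^2}$. Without a collision, all agents compute the same leader and the same plan. If an empirical distribution is within $\eta_s$ of its true law, then its fit is within $3\eta_s$ of that law.

**Lemma 2:** *Let $b_s$ be the probability that some incumbent is suboptimal at the end of epoch $s$. On every instance, $b_s=O(e^{-h(\nu)s(s+1)/2})$.*

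*Proof:* Assume that the labels are distinct. If an alarm is raised, all agents perform recovery. Their new fits are within $3\eta_s$ of the true laws, except with probability $2NMe^{-2s^{11/4}}$. By continuity of $m$, they then select an optimal arm once $s$ is large.

If no alarm is raised, every incumbent is unchanged and equals the leader. An error then requires an error at the end of epoch $s-1$, a suboptimal leader, and the passing of every replication check.

Condition on the history before replication. If the leader is suboptimal, (3) applies with $\lambda=\nu$. The new samples are independent and have fixed sizes. By Lemma 1, all checks pass with probability at most $e^{-h(\nu)s}$. Therefore
$$b_s\le e^{-h(\nu)s}b_{s-1}+O(e^{-s^2}).$$
Multiply by $e^{h(\nu)s(s+1)/2}$ and sum over $s$. The error terms form a convergent series. $\blacksquare$

Now let the best arm be unique. Call nonnegative vectors $c_k=(c_{j,k})_j$, $k>1$, *sufficient* if
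$$\sum_jc_{j,k}\,\mathrm{KL}(\nu_{j,k}\|\lambda_{j,k})\ge h(\lambda) \tag{6}$$
whenever these divergences are finite and arm $k$ has value at least $\mu_1$ in the instance $\lambda$.

**Lemma 3:** *Let $(c_k)$ be sufficient and let $\varepsilon>0$. Put $z^*_{j,1}=s^3$, and put $z^*_{j,k}=\lceil((1+\varepsilon)c_{j,k}+\varepsilon)s\rceil$ for $k>1$. For all large $s$, if the labels are distinct and every pilot fit is within $3\eta_s$ of its true law, then the leader is arm 1 and $z^*$ is admissible.*

*Proof:* Continuity of $m$ identifies the leader, and $\ell_s\le z^*_{j,k}\le s^3$ for large $s$. Suppose that (3) fails along a sequence $s\to\infty$. Then there are instances $\lambda^s$ in which arm 1 is not optimal, and laws $\rho^s_{j,k}$ within $7\eta_s$ of $\nu_{j,k}$, such that
$$\sum_{j,k}z^*_{j,k}\,\mathrm{KL}(\rho^s_{j,k}\|\lambda^s_{j,k})<h(\lambda^s)\,s. \tag{7}$$
Pass to a subsequence on which $h(\lambda^s)$ is a constant $h_0$, necessarily positive.

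The divergences in (7) are bounded, and those for arm 1 tend to zero. Choose a bounded open interval of mass greater than $1/2$ under every $\nu_{j,k}$. It eventually has mass at least $1/2$ under every $\rho^s_{j,k}$. By (5), its mass under $\lambda^s_{j,k}$ stays away from zero.

Closedness now gives a further subsequence on which each $\lambda^s_{j,k}$ converges, with its mean, to some $\lambda_{j,k}\in\mathcal D$. Lower semicontinuity gives $\lambda_{j,1}=\nu_{j,1}$ for all $j$. Hence some arm $k>1$ has value at least $\mu_1$ in $\lambda$. For this arm, (7) and lower semicontinuity show that the divergences are finite and
$$(1+\varepsilon)\sum_jc_{j,k}\,\mathrm{KL}(\nu_{j,k}\|\lambda_{j,k})\le h_0.$$
A limit of homogeneous instances is homogeneous, so $h(\lambda)\ge h_0$. This contradicts (6). $\blacksquare$

*Proof of the upper bounds:* If round $T$ lies in epoch $s$, then $\log T\ge(s-1)(s-2)/2$. Steps 1–4 of the first $s$ epochs take $O(s^4)=O(\log^2T)$ rounds. By Lemma 2, the regret from exploitation is
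$$O\Big(\sum_{r\le s}e^{r(r-1)/2-h(\nu)r(r+1)/2}\Big).$$
This is $O(1)$ if $h(\nu)=1$, and at most $T^{\alpha+o(1)}$ in general. Thus Dist-Rep is $\alpha$-robust, and it is consistent when $\alpha=0$.

Now assume that $h(\nu)=1$ and that the best arm is unique. Fix sufficient vectors $(c_k)$. Call epoch $s$ *good* if all incumbents are initially arm 1, the labels are distinct, and all pilot and replication empirical distributions are within $\eta_s$ of the true laws. The probability that it is not good is at most
$$b_{s-1}+N^2e^{-s^2}+4NMe^{-2s^{1/4}}=o(s^{-3}).$$
That event therefore contributes $o(1)$ to the expected regret of Steps 1–4.

In a good epoch with $s$ large, Lemma 3 applies. No alarm is raised, by the triangle inequality. The pilot costs $O(\sqrt s)$, and $\hat\Delta_k=(1+o(1))\Delta_k$ uniformly. The selected plan has estimated cost no larger than that of $z^*$. So the regret vector of Steps 1–4 has norm at most
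$$\Big((1+\varepsilon)\Big\|\sum_{k>1}\Delta_kc_k\Big\|_p+\varepsilon\sum_k\Delta_k+o(1)\Big)s.$$
Take expectations and sum over epochs, using the convexity of the norm and $\sum_{r\le s}r\le(1+o(1))\log T$. Letting $\varepsilon\downarrow0$ gives
$$\limsup_{T\to\infty}\frac{\|R(T)\|_p}{\log T}\le\Big\|\sum_{k>1}\Delta_kc_k\Big\|_p. \tag{8}$$

It remains to exhibit sufficient vectors. If arm $k$ has value at least $\mu_1$ in $\lambda$, the numbers $(m(\lambda_{j,k})-m(\nu_{j,k}))_+$ sum to at least $N\Delta_k$. Decrease them to numbers $d_j\ge0$ with sum exactly $N\Delta_k$. Then $\mathrm{KL}(\nu_{j,k}\|\lambda_{j,k})\ge K_{j,k}(d_j)$. Hence any choice $c_k\in\mathcal C_k$ is sufficient, and (8) proves Theorem 1(b).

If $\nu$ is homogeneous, these divergences sum to at least $I_{N,k}$. They sum to at least $NK_k(\Delta_k)$ when $\lambda$ is also homogeneous. So
$$c_{j,k}=\max\Big\{\frac1{NK_k(\Delta_k)},\frac{1-\alpha}{I_{N,k}}\Big\}$$
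is sufficient, which gives the upper bound in Theorem 4. $\blacksquare$

*Proof of the lower bounds:* Consider an $\alpha$-robust algorithm. We may assume that the limit inferior is finite. Choose horizons attaining it along which $\mathbf E_\nu[n_{j,k}(T)]/\log T$ converges to some $c_{j,k}$, for all $j$ and all $k>1$.

Let $\lambda$ differ from $\nu$ only on arm $k$, with finite divergences, and give that arm the value $\mu_1+\gamma$ with $\gamma>0$. Property 3 with $E=\{n_{1,k}(T)\ge T/2\}$ yields
$$R_1^\nu(T)+R_1^\lambda(T)\ge\frac{T\min\{\Delta_k,\gamma\}}4\exp\Big(-\sum_j\mathbf E_\nu[n_{j,k}(T)]\,\mathrm{KL}(\nu_{j,k}\|\lambda_{j,k})\Big).$$
In the settings of both theorems, the left side is at most $T^{1-h(\lambda)+o(1)}$. Taking logarithms shows that (6) holds for this $\lambda$.

Take any $(d_j)$ as in (1). The numbers $m(\nu_{j,k})+d_j$ average to $\mu_1<m^*$, so one of them is below $m^*$. By right-continuity, the corresponding $d_j$ can be increased slightly with an arbitrarily small change in $K_{j,k}(d_j)$. Choosing each $\lambda_{j,k}$ to nearly attain its infimum gives
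$$\sum_jc_{j,k}K_{j,k}(d_j)\ge1-\alpha. \tag{9}$$
For $\alpha=0$, this says that $c_k\in\mathcal C_k$, which proves Theorem 1(a).

For homogeneous $\nu$, let $\bar c_k$ be the mean of the $c_{j,k}$. Averaging (9) over cyclic shifts of $(d_j)$ gives $\bar c_kI_{N,k}\ge1-\alpha$. Homogeneous alternatives, with right-continuity at $\Delta_k$, give $N\bar c_kK_k(\Delta_k)\ge1$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, Theorem 4 follows. $\blacksquare$

### C. Proof of Theorem 2

The constant vector $1/I_{N,k}$ belongs to $\mathcal C_k$. Cyclic averaging shows that every member of $\mathcal C_k$ has mean at least $1/I_{N,k}$. This proves (4). From now on we omit $k$. Clearly $K(\Delta)\le I_N\le NK(\Delta)$.

*(i)* Jensen's inequality gives $I_N\ge N\underline K(\Delta)$. Conversely, $\underline K(\Delta)$ is the infimum of $\sum_lw_lK(u_l)$ over finite convex combinations with $\sum_lw_lu_l=\Delta$. Fix such a combination with every $K(u_l)$ finite, and let $u_1$ be its largest point.

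Assign $u_l$ to $\lfloor Nw_l\rfloor$ agents for each $l>1$, and assign $u_1$ to the rest. These shifts total at least $N\Delta$, and $K$ is nondecreasing. Hence $\limsup I_N/N\le\sum_lw_lK(u_l)$. Thus $I_N/N\to\underline K(\Delta)$, and both claims follow.

*(ii)* For $\theta\in(0,1)$, the shifts smaller than $\theta\Delta$ total at most $\theta N\Delta$. Therefore
$$I_N\ge(1-\theta)N\Delta\inf_{\theta\Delta\le u\le N\Delta}\frac{K(u)}u. \tag{10}$$
If $\liminf_{u\to\infty}K(u)/u>0$, this infimum stays away from zero, because $K(\theta\Delta)>0$. Conversely, $\underline K(\Delta)\le\Delta K(u)/u$ for every $u\ge\Delta$.

*(iii)* Giving the whole shift to one agent shows that $I_N\le K(N\Delta)\sim g(N\Delta)$. For the reverse bound, choose $u_0>\Delta$ such that $K\ge(1-\theta)g$ on $[u_0,\infty)$. By concavity,
$$\frac{K(u)}u\ge(1-\theta)\frac{g(N\Delta)}{N\Delta}\quad\text{for }u_0\le u\le N\Delta.$$
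For large $N$, the same bound holds on $[\theta\Delta,u_0]$. There the left side is at least $K(\theta\Delta)/u_0>0$, while the right side tends to zero. So (10) gives $I_N\ge(1-\theta)^2g(N\Delta)$ for large $N$. Let $\theta\downarrow0$. $\blacksquare$

### D. Proof of Theorem 3

*Closedness.* The centered members of $\mathcal D_\psi$ are tight and uniformly integrable, since $\psi(x)/x\to\infty$. Their weak limits have mean zero and satisfy the constraint, by the portmanteau theorem. A sequence with bounded means therefore has a subsequence of the first kind in Definition 1. A sequence with unbounded means has one of the second kind.

*Regularity.* Given $\lambda\in\mathcal D_\psi$ and $\varepsilon\in(0,1)$, put $\lambda'=(1-\varepsilon)\lambda+\varepsilon\delta_{m(\lambda)+t}$, where $\delta_a$ is the point mass at $a$. As $t\downarrow0$, its constraint integral tends to at most $2-\varepsilon$, by dominated convergence. So $\lambda'\in\mathcal D_\psi$ for small $t>0$. Its mean exceeds $m(\lambda)$, and $\mathrm{KL}(\rho\|\lambda')\le\mathrm{KL}(\rho\|\lambda)-\log(1-\varepsilon)$ for every $\rho$. This gives right-continuity. Also $m^*=\infty$.

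*Growth of $K$.* Let $K_\rho$ be the cost function of a law $\rho\in\mathcal D_\psi$. There is $A\ge1$ such that $\psi(x+y)\le A\psi(x)\psi(y)$. Consider
$$\lambda=w\rho+(1-w)\delta_{m(\rho)+d/(1-w)}. \tag{11}$$
It has mean $m(\rho)+d$, and $\mathrm{KL}(\rho\|\lambda)\le\log(1/w)$. With $w=1/(4A\psi(d/\sigma))$, its constraint integral is at most
$$2wA\psi(d/\sigma)+\psi\Big(\frac{wd}{(1-w)\sigma}\Big)=\frac32+o(1)\qquad(d\to\infty).$$
Hence $K_\rho(d)\le\log\psi(d/\sigma)+\log(4A)$ for large $d$, uniformly in $\rho$.

Conversely, let $\lambda\in\mathcal D_\psi$ have mean at least $m(\rho)+d$. For $\theta\in(0,1)$, put $E=(-\infty,m(\rho)+\theta d]$. Markov's inequality gives
$$\rho(E)\ge1-\frac2{\psi(\theta d/\sigma)},\qquad\lambda(E)\le\frac2{\psi((1-\theta)d/\sigma)}.$$
Apply (5), let $d\to\infty$, and then let $\theta\downarrow0$. We obtain $K_\rho(d)\sim\log\psi(d/\sigma)$, uniformly in $\rho$.

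*The optimal coefficient.* The function $K_-=\inf_\rho K_\rho$ is positive at each $d>0$. Otherwise, after translation, there would be centered laws $\rho_n$ and laws $\lambda_n$ of mean at least $d$, all in $\mathcal D_\psi$, with divergence tending to zero. By Pinsker's inequality, they would share a subsequential limit in $\mathcal D_\psi$. This contradicts the continuity of $m$.

The proof of Theorem 2(iii) therefore applies to $K_-$, with $g(d)=q\log(1+d/\sigma)$ or $g(d)=(d/\sigma)^\beta$. It shows that $\mathcal C_k$ contains a constant vector with entries $(1+o(1))/\log\psi(N\Delta_k/\sigma)$.

On the other hand, giving the whole shift to agent $j$ in (1) shows that every $c\in\mathcal C_k$ satisfies
$$c_j\ge\frac1{K_{j,k}(N\Delta_k)}=\frac{1+o(1)}{\log\psi(N\Delta_k/\sigma)}\quad\text{for every }j.\qquad\blacksquare$$

### E. Proof of Theorem 5

We combine phased elimination [25] with truncation around a preliminary median, a standard type of robust estimator [26]. Put $x=\log(3NT^2)$. The agents draw labels from $[N^2T]$, and these collide with probability at most $1/T$. They run phases with $n=D,2D,4D,\dots$, using
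$$\tau=\sigma\max\Big\{4e^{x/n},\sqrt{Nn/x}\Big\},\qquad r(n)=4\sigma\sqrt{\frac x{Nn}}+\frac{6\sigma xe^{x/n}}{Nn}.$$

For each active arm, each agent computes a median of $n$ new observations. It projects $n$ further observations onto the interval of radius $\tau$ around that median, and averages them. The agents relay these averages through the network while pulling each active arm $n$ more times. They then average over agents, and remove every arm whose estimate is more than $2r(n)$ below the largest.

By Chebyshev's inequality and a union bound over subsets, a median misses its local mean by more than $\tau/2$ with probability at most
$$2^n(4\sigma^2/\tau^2)^{n/2}\le e^{-x}.$$
Condition on $N$ medians that do not miss. Each projected observation has variance at most $\sigma^2$ and range at most $2\tau$. Its bias is at most $\sigma^2/(2\tau)$, because $(y-\tau/2)_+\le y^2/(2\tau)$. By Bernstein's inequality, except with probability $2e^{-x}$, the network estimate has error at most
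$$\frac{\sigma^2}{2\tau}+\sigma\sqrt{\frac{2x}{Nn}}+\frac{4\tau x}{3Nn}\le r(n).$$
At most $T$ network estimates are formed. So, with probability at least $1-2/T$, the labels are distinct and all estimates are this accurate. In that event no optimal arm is removed, and arm $k$ is removed once $r(n)<\Delta_k/4$.

Put $u=N\Delta_k/\sigma$ and $y=x/n$. Suppose that
$$n\ge n_k^*:=400x\Big(\frac{\sigma^2}{N\Delta_k^2}+\frac1{\log(2+u)}\Big).$$
The first term of $r(n)$ is then at most $\Delta_k/5$, and $y\le\min\{u^2,\log(2+u)\}/400$. If $u\le1$, then $ye^y\le3u/400$. If $u>1$, then
$$ye^y\le\frac{\sqrt{2+u}\,\log(2+u)}{400}\le\frac{3u}{400}.$$
Thus $r(n)\le(1/5+18/400)\Delta_k<\Delta_k/4$. Each agent consequently pulls arm $k$ at most $6\max\{D,2n_k^*\}$ times. The failure event adds at most $2\max_k\Delta_k$ to the regret. This proves the bound.

For tightness, let all laws be Gaussian with variance $\sigma^2$. Translation gives $K_{j,k}(d)\le d^2/(2\sigma^2)$. With $w=\sigma^2/(2\sigma^2+2d^2)$, the law (11) has variance $w\sigma^2+wd^2/(1-w)\le\sigma^2$. So also $K_{j,k}(d)\le\log(2+2d^2/\sigma^2)$. Equal shifts and single-agent shifts in (1) show that every $c\in\mathcal C_k$ has mean at least
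$$\max\Big\{\frac{2\sigma^2}{N\Delta_k^2},\frac1{3\log(2+u)}\Big\}.\qquad\blacksquare$$

## V. Examples

### A. Bounded and Sub-Gaussian Rewards

The model of all laws on $[0,1]$ is closed. Mixing with $\delta_1$ shows that an instance is regular if its best arm is unique and $\mu_1<1$. The model is convex, so each $K_k$ is convex. Hence $S_{N,k}=N$, and tolerating heterogeneity costs nothing to first order.

The model of all $\sigma^2$-sub-Gaussian laws, with $\sigma$ known, is closed by the argument of Section IV-D. The variational formula for $\mathrm{KL}$ gives
$$K_{j,k}(d)\ge\sup_{t\ge0}\big(td-t^2\sigma^2/2\big)=\frac{d^2}{2\sigma^2}.$$
Apply Theorem 1(b) with $p=\infty$. On every instance with a unique best arm, homogeneous or not, every agent has
$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\sum_{k>1}\frac{2\sigma^2}{N\Delta_k},$$
without knowing $N$. This answers both questions left open in [1], in the asymptotic sense and for a different algorithm.

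### B. Gaussian Rewards of Unknown Variance

The family of all Gaussian laws, including point masses, is closed. For a law with variance $\sigma^2>0$, minimizing over the alternative variance gives
$$K(d)=\tfrac12\log(1+d^2/\sigma^2).$$
On a homogeneous instance with positive variances and a unique best arm, Theorem 2(iii) yields
$$S_N\sim\frac{2\log N}{\log(1+\Delta^2/\sigma^2)}.$$
The ratio $K(u)/u$ first increases and then decreases, and $K(\Delta/2)\ge K(\Delta)/4$. So (10) with $\theta=1/2$ shows that $I_N$ is always within a factor of 4 of $\min\{NK(\Delta),K(N\Delta)\}$. For small gaps, the gain is therefore linear at first and logarithmic afterwards.

Take two arms with $\Delta=\sigma$, and $N=1000$. If the variance is known, the speed-up is $1000$. If it is unknown, the speed-up is at most $\log_2(1+10^6)<20$. Suppose that an algorithm is uniformly good on homogeneous Gaussian instances and attains the speed-up $1000$ here. By Theorem 4, its regret fails to be $O(T^{0.98})$ on some heterogeneous Gaussian instance.

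### C. A Counterexample for Dist-UCB

Both algorithms above fix each sample size before drawing the sample. Dist-UCB instead averages adaptively stopped sample means. Such means are biased [27], and their biases need not cancel across agents. Below, as in the initialization of [1], each sample mean includes the observation at time zero.

**Proposition 1:** *Let $\mathbb G$ be complete. Let arm 1 be Bernoulli$(1/2)$ and let arm 2 always pay $0.48$. Run Dist-UCB with the confidence term of Theorem 1 or Theorem 2 of [1]. For large $N$ and $T=\lfloor e^{N/10^6}\rfloor$, every agent has $R_i(T)\ge T/100$.*

Those two theorems assert a regret of $O(N)$ at this horizon.

*Proof:* Let $y_i(t)$ be agent $i$'s sample mean of arm 1, and let $\bar y(t)$ be the network average. All Metropolis weights equal $1/N$. Hence the estimate of arm 1 is $y_i(0)$ at time zero, and for $t\ge1$ it is
$$\bar y(t-1)+y_i(t)-y_i(t-1).$$
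The estimate of arm 2 is always $0.48$. The two confidence terms coincide at time zero, and they are at most $0.005$ for $1\le t\le T$.

Ignore forced pulls for now, and identify each agent with its string of observations from arm 1. As long as $\bar y$ stays within $0.005$ of the listed values, the index rule gives the following evolution.

| Time | Agents pulling arm 1 | Nominal $\bar y$ afterwards |
|---|---|---|
| 0 | all | $1/2$ |
| 1 | string 1 | $3/8$ |
| 2 | strings 0 and 11 | $11/24$ |
| 3 | string 01 | $11/24$ |
| 4 | string 011 | at most $15/32$ |

The last entry is computed by replacing the sample mean of the string 0111 by one. Each of these five quantities is the expectation of an average of $N$ independent $[0,1]$-valued variables, determined by each agent's first four potential observations. By Hoeffding's inequality, all five approximations hold with probability $1-o(1)$.

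On that event, we claim that after time 4 only agents whose strings begin with 0111 pull arm 1. Inductively, $\bar y\le15/32+0.005$. A pull then requires
$$y_i(t)-y_i(t-1)\ge0.48-\tfrac{15}{32}-0.01=\tfrac1{800}.$$
No other agent has a positive increment, which proves the claim.

An increment is at most the reciprocal of the current sample count, so no agent collects more than 801 observations of arm 1. The counts of either arm therefore differ across agents by at most 800. A forced pull requires a difference of $N$, and so never occurs for large $N$. Hence $R_i(T)\ge(1-o(1))\,0.02\,(T-800)$. $\blacksquare$

This example does not contradict the asymptotic coefficient stated in [1] for fixed $N$.

## VI. Conclusion

We have determined the optimal logarithmic regret of heterogeneous distributed bandits on regular instances of closed reward models, and attained it without global information. The value of cooperation depends on how costly it is, in divergence, to move one agent's mean a long way. The speed-up is linear when that cost grows at least linearly. It is logarithmic under a variance bound alone, and for Gaussian rewards of unknown variance.

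Dist-Rep has large lower-order terms, and its planning step may be expensive. It remains open to attain the same exact coefficients with efficient consensus updates and a small finite-time overhead.
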